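# How Fast Can Replicability Be Learned? Minimax Exponents for Scale Mixtures of Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive power is the chance that a finding with a given $p$-value will replicate. Vu and Faridani (2026) estimate it under gamma models and also nonparametrically. For a replication of the original size, their nonparametric error bound from $n$ test statistics is at best about $n^{-0.21}$. This paper determines the accuracy available between those extremes. Test statistics have standard normal errors, and true effects equal a variable of fixed shape times an arbitrary independent scale, with some probability near zero. For a broad family of shapes we prove a lower bound and match it up to a factor $n^{o(1)}$. For same-size replications, the minimax error exponent is $1/4$ for unimodal effects, $1/3$ for normal scale mixtures, and $0.3676\ldots$ for gamma or Student scale mixtures. One formula gives these values and covers every replication size. A single estimator comes arbitrarily close to all of these exponents without knowing the shape, and tolerates arbitrary publication bias below a known threshold.

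## 1. Introduction

The replication prospects of a significant finding depend on the distribution of true effects in its literature. That distribution must be learned from noisy, selectively published statistics. Vu and Faridani (2026) offer two routes. One treats effects and standard errors as independent gamma variables. The other leaves the effect distribution nearly unrestricted. For the second route, their Theorem B.2 bounds the error for a same-size replication by $n^{-0.2075\ldots}$, up to logarithms, when the publication rule is known.

This paper asks: "How far can that rate be improved by an assumption about the shape of true effects?" We consider literatures in which effects share a shape while their scale varies freely across topics and designs. A uniform shape gives all symmetric unimodal distributions. A normal shape gives the scale mixtures used to forecast replications of clinical trials. A gamma shape gives the first route above, extended so that the scale of effects can differ across studies and depend on the standard error.

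The answer depends on the shape through one index $k$, which is 0 for the uniform, 1 for the normal, and 2 for every gamma and Student distribution. Let the replication be $\gamma^2$ times as large as the original study. Under the assumptions of Section 2, the minimax error is $n^{-\lambda_k+o(1)}$, where $\lambda_k\in(0,1/2)$ solves

$$
\int_0^{\pi\lambda_k}\sin^k t\,dt=\frac1{1+\gamma^2}\int_0^{\pi/2}\sin^k t\,dt. \tag{1}
$$

For a same-size replication,

$$
\lambda_0=\frac14,\qquad \lambda_1=\frac13,\qquad \lambda_2=\frac14+\frac{d_*}{2\pi}=0.3676\ldots,
$$

where $d_*=0.7390\ldots$ is the fixed point of the cosine.

The unrestricted class also has $k=0$, so unimodality does not improve the exponent. Normal and gamma shapes do improve it, but no shape of finite index reaches $1/2$. The lower bound holds when the shape is known and all findings are published. The upper bound needs neither condition.

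**Related Literature.** The paper connects two lines of work. The first estimates effect distributions under shape restrictions. Stephens (2017) uses unimodal distributions and normal scale mixtures, and van Zwet and Goodman (2022) compute predictive power from a finite normal scale mixture. The closest study is Chen et al. (2025). Building on Ignatiadis and Wager (2022), they construct confidence intervals for replication probabilities from significant statistics alone, under the unrestricted, unimodal and normal scale mixture classes. We adopt their model of selection and find the minimax exponent for each of their classes.

The second line concerns ill-posed estimation. The value $\lambda_0=1/(2+2\gamma^2)$ is the familiar exponent for a Gaussian-smoothed target in Gaussian deconvolution (Butucea and Comte, 2009; Kim and Sen, 2026), and we do not claim it as new. Faridani (2026) obtains polynomial rates for unconditional power. Mellin decay is a standard measure of smoothness for multiplicative errors (Belomestny and Goldenshluger, 2020). Polyanskiy and Wu (2019) derive minimax exponents for mixture functionals by complex analysis, and Trefethen (2020) and Brown and Grabovsky (2024) derive power laws for analytic continuation. To our knowledge, the exponents (1) for $k>0$ are new, including the value $1/3$.

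Section 2 states the model and the lower bound, and Section 3 constructs the estimator. Section 4 compares the exponents. Section 5 gives recommendations and Section 6 concludes.

## 2. Theory

Appendix A proves the theorems, using the lemmas in Appendix B.

### 2.1 Setup

We use the model of Andrews and Kasy (2019) in the form given by Vu and Faridani (2026). A normalized true effect $z\sim G$ yields a statistic $\hat z\mid z\sim N(z,1)$, which is published with probability $s(\hat z)$. Only $|\hat z|$ is recorded, so we take $G$ to be symmetric. A replication yields a conditionally independent $N(\gamma z,1)$ statistic. It succeeds if it exceeds $c=1.96$ in the direction of the original.

Fix $p\in(0,1)$ and $\gamma>0$, and put $x=\Phi^{-1}(1-p/2)$ and $\alpha=1/(1+\gamma^2)$. Predictive power is

$$
r(G)=\frac{\int h_1\,dG}{\int h_0\,dG},
$$

where $h_0$ and $h_1$ are the even parts of $z\mapsto\varphi(x-z)$ and $z\mapsto\varphi(x-z)\Phi(\gamma z-c)$.

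Fix also $\varepsilon_0\in(0,1)$, a known threshold $\bar t\ge0$, and an integer $L\geq 1$.

**Assumption 1 (Sample).** *The function $s:\mathbb R\to[0,1]$ is even and equals an unknown constant $s_\infty\ge\varepsilon_0$ on $\{|t|>\bar t\}$. Each of the $n$ observations has the distribution of $|\hat z|$ given publication. The observations are divided into independent articles of nonrandom sizes at most $L$.*

Below the threshold, $s$ is unrestricted and may vanish. After rescaling, this covers the step functions used by Vu and Faridani.

### 2.2 Shapes and Scales

A *shape* is a symmetric random variable $W$. Let $\mathcal G_W$ contain the distributions $G$ of

$$
z=\tau W,\qquad \tau\ge0\text{ independent of }W,
$$

that satisfy $G([-1,1])\ge\varepsilon_0$. This condition keeps the denominator of $r$ away from zero. The distribution of $\tau$ is otherwise arbitrary.

**Assumption 2 (Shape).** *For some $\eta\in(0,1]$, the Mellin transform $\mathcal M(\xi)=\mathbb E|W|^\xi$ is finite and nonzero on $|\operatorname{Re}\xi|\le\eta$. For some index $k\in[0,\infty)$, uniformly on that strip,*

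$$
\log|\mathcal M(\xi)|=-\frac{\pi k}{4}|\operatorname{Im}\xi|+o(|\operatorname{Im}\xi|)\qquad\text{as }|\operatorname{Im}\xi|\to\infty.
$$

Stirling's formula verifies the assumption for the shapes in Table 1.

**Table 1. Shapes and their indices**

| Shape | Scale mixtures | $\mathcal M(\xi)$ | $k$ |
|---|---|---|---|
| $\pm1$ | All symmetric distributions | $1$ | 0 |
| Uniform | Symmetric unimodal distributions | $1/(1+\xi)$ | 0 |
| Normal | Normal scale mixtures | $\Gamma(\frac{1+\xi}2)$ | 1 |
| Gamma$(a)$ | Gamma scale mixtures | $\Gamma(a+\xi)$ | 2 |
| Student$(\nu)$ | Student scale mixtures | $\Gamma(\frac{1+\xi}2)\Gamma(\frac{\nu-\xi}2)$ | 2 |
| Ratio of independent gammas | Beta-prime scale mixtures | $\Gamma(a+\xi)\Gamma(a'-\xi)$ | 4 |
| Density $\propto e^{-\lvert w\rvert^b}$ | Exponential-power scale mixtures | $\Gamma(\frac{1+\xi}b)$ | $2/b$ |

*Notes:* Positive variables receive an independent random sign. Factors of the form $C_1C_2^\xi$ are omitted.

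### 2.3 Lower Bound

**Theorem 1 (Lower Bound).** *Let $W$ satisfy Assumption 2 with index $k$, and let $\epsilon>0$. There are $G_0\in\mathcal G_W$ and, for all large $n$, distributions $G_n\in\mathcal G_W$ such that*

$$
|r(G_n)-r(G_0)|\ge n^{-\lambda_k-\epsilon},
$$

*while the total variation distance between the laws of $n$ independent, unselected statistics under $G_n$ and under $G_0$ tends to zero.*

To see where (1) comes from, let $\varphi_v(z)=(2\pi v)^{-1/2}e^{-z^2/(2v)}$ and define

$$
F_G(v)=\int\varphi_v\,dG,\qquad T_G(\ell)=\int\exp\left(-\tfrac12z^2e^{-\ell}\right)G(dz).
$$

These are two forms of one transform, since $T_G(\log v)=\sqrt{2\pi v}\,F_G(v)$. It has three relevant properties.

First, the data reveal $F_G$ on a half-plane, because $F_G(v)=\mathbb E\varphi_{v-1}(\hat z)$ for $\operatorname{Re}v>1$.

Second, predictive power depends on $F_G$ near the interval $[\alpha,1]$. Lemma B.1 gives explicit linear functionals $\Lambda_0,\Lambda_1$, carried by this interval, with $\int h_j\,dG=\Lambda_jF_G$. The endpoint $\alpha$ is the variance of the estimate that pools the original study and its replication.

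Third, the shape determines how far the transform continues analytically. By Lemma B.2, $T_G$ extends to

$$
\Sigma_k=\{\ell:|\operatorname{Im}\ell|<(1+k)\pi/2\}.
$$

The task is therefore to continue an analytic function from a half-plane to the point $\alpha$, within a sector of opening $(1+k)\pi$. For $k>1$ this sector overlaps itself, which is why we use the coordinate $\ell=\log v$. Lemma B.3 parametrizes the region between the half-plane and the sides of the sector by

$$
\psi_k(w)=\frac{\int_0^w\sin^kt\,dt}{\int_0^{\pi/2}\sin^kt\,dt},\qquad 0<\operatorname{Re}w<\frac\pi2.
$$

Equation (1) says that $\psi_k(\pi\lambda_k)=\alpha$. Thus $2\lambda_k$ is the harmonic measure of the observed edge, seen from $\alpha$. The proof of Theorem 1 turns a nearly extremal analytic function into a pair of scale mixtures.

## 3. Estimation

The estimator uses the continuation formula of Carleman and of Goluzin and Krylov (1933). Choose a tuning index $\kappa\ge0$ and a small $\delta>0$. Put

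$$
N=\frac{\log n}{\pi},\qquad v_\zeta=(1+\delta)\psi_\kappa(\zeta),\qquad w_v=\psi_\kappa^{-1}\left(\frac v{1+\delta}\right).
$$

For $v$ near $[\alpha,1]$, define

$$
K(t;v)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\pi/2}\frac{\sqrt{v_\zeta}}{\sqrt v}\;\varphi_{v_\zeta-1}(t)\,\frac{e^{N(\zeta-w_v)+(\zeta-w_v)^2}}{\zeta-w_v}\,d\zeta. \tag{2}
$$

Vertical contours are oriented upward throughout. Let $K_j(t)=\operatorname{Re}\Lambda_j[K(t;\cdot)]$ for $j=0,1$.

Lemma B.5 replaces $K_j$ by a function $K_j^*$ that vanishes on $[-\bar t,\bar t]$ and has almost the same expectation before selection. We then set

$$
\hat r_\kappa=\frac{\sum_{i=1}^nK_1^*(|\hat z_i|)}{\sum_{i=1}^nK_0^*(|\hat z_i|)}, \tag{3}
$$

truncated to $[0,1]$, and equal to zero if the denominator vanishes. The unknown publication probability cancels in the ratio. Finally, we choose $\kappa$ from a finite grid by intersecting intervals, following Lepski (1990) and Goldenshluger and Nemirovski (1997).

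**Theorem 2 (Attainability).** *For every $\epsilon>0$ there is an estimator $\hat r$, constructed from $(p,\gamma,\bar t,\epsilon)$ alone, with the following property. For every $W$ satisfying Assumption 2 with index $k$, there is a constant $C$ such that*

$$
\mathbb E|\hat r-r(G)|\le Cn^{-\lambda_k+\epsilon}
$$

*for all $G\in\mathcal G_W$ and all samples satisfying Assumption 1.*

Taking $W=\pm1$ shows that this estimator is consistent without any shape restriction. It converges faster when one holds with $k>0$, provided $\epsilon$ is small.

## 4. Results

Let $\mathcal R_n(W)$ be the smallest worst-case value of $\mathbb E|\hat r-r(G)|$ that an estimator can achieve over $G\in\mathcal G_W$ and samples satisfying Assumption 1. Theorem 1, Le Cam's two-point inequality and Theorem 2 give the minimax exponent.

**Corollary 1.** *If $W$ satisfies Assumption 2 with index $k$, then for fixed $p$ and $\gamma$,*

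$$
\mathcal R_n(W)=n^{-\lambda_k+o(1)}.
$$

The first three integer cases of (1) are

$$
\lambda_0=\frac1{2(1+\gamma^2)},\qquad
\lambda_1=\frac1\pi\arccos\frac{\gamma^2}{1+\gamma^2},\qquad
2\pi\lambda_2-\sin(2\pi\lambda_2)=\frac\pi{1+\gamma^2}.
$$

In general, $\pi\lambda_k$ is the $\alpha$-quantile of the density proportional to $\sin^kt$ on $(0,\pi/2)$. These densities have strictly monotone likelihood ratios and concentrate at $\pi/2$ as $k\to\infty$. Hence $\lambda_k$ increases continuously and strictly to $1/2$.

**Table 2. Error exponents by replication size**

| | Same size | Double | Quadruple |
|---|---|---|---|
| Vu–Faridani bound, publication rule estimated at rate $n^{-1/3}$ | 0.138 | 0.088 | 0.051 |
| Vu–Faridani bound, publication rule known | 0.208 | 0.132 | 0.076 |
| Unrestricted or unimodal ($k=0$) | 0.250 | 0.167 | 0.100 |
| Normal shape ($k=1$) | 0.333 | 0.268 | 0.205 |
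| Gamma or Student shape ($k=2$) | 0.368 | 0.313 | 0.259 |
| Ratio of gammas ($k=4$) | 0.400 | 0.358 | 0.314 |

*Notes:* An entry $\lambda$ denotes error $n^{-\lambda+o(1)}$. The first two rows are upper bounds on the error of one estimator. The remaining rows are minimax.

Shape matters most for large replications. Expanding (1) near zero shows that $\lambda_k$ has order $\gamma^{-2/(k+1)}$ as $\gamma\to\infty$. The unrestricted exponent thus falls with the reciprocal of the replication size, while the exponent for normal scale mixtures falls only with the square root of that reciprocal.

## 5. Recommendations

**Recommendation 1.** *Treat a normal or gamma scale mixture as a substantive assumption, distinct from unimodality.*

For a same-size replication, worst-case error $u$ requires $u^{-4+o(1)}$ findings under unimodality and $u^{-3+o(1)}$ under normal scale mixtures. A belief that small effects are more common than large ones does not deliver the second figure.

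**Recommendation 2.** *Allow for extra uncertainty when a parametric effect model is pooled across topics.*

Suppose effects are exactly gamma within each topic, with a known shape parameter. If scales vary freely across unobserved topics, Theorem 1 rules out uniform accuracy of order $n^{-1/2}$. Recording standard errors does not change this, since they may all be equal.

## 6. Conclusion

For scale mixtures whose shape satisfies Assumption 2, equation (1) gives the best possible error exponent for predictive power. Unknown publication bias below a fixed threshold does not lower it, and neither does ignorance of the shape.

The results are asymptotic and concern the worst case. We do not determine subpolynomial factors or assess the estimator in finite samples. The distributions in the lower bound have heavy tails, so further restrictions on the scale distribution could permit faster rates.

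## Appendix A. Proofs

Constants $C$ may depend on the shape and on all fixed parameters, but not on $n$, $N$, $G$ or $s$. The transforms $F$ and $T$ are defined in the same way for finite signed measures. A hat on a function or measure denotes its Fourier transform.

### Proof of Theorem 1

Fix $\kappa>k$ and numbers

$$
\pi\lambda_\kappa<b<b'<b''<\pi/2.
$$

Let $\Xi=\log\psi_\kappa$ be the conformal map of Lemma B.3, and let $H=\{\log v:\operatorname{Re}v\ge1\}$.

*Step 1: a bounded analytic function that is small on $H$.* For $0<d\le\pi/2$, let $\mathcal C_d=\Xi(d+i\mathbb R)$. By Lemma B.3 these curves are disjoint and have distinct horizontal asymptotes, so any two are a positive distance apart. The curve $\mathcal C_{\pi/2}$ is the boundary of $H$. For $d<\pi/2$, let

$$
\Omega_d=\Sigma_\kappa\setminus\Xi(\{0<\operatorname{Re}w\le d\}).
$$

This is the side of $\mathcal C_d$ that contains $H$. As $d\downarrow0$, these open sets increase to $\Sigma_\kappa$.

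For $N\ge0$ and $\ell\notin\mathcal C_d$, put

$$
I_d(\ell)=\frac1{2\pi i}\int_{\operatorname{Re}w=d}\frac{e^{w^2-Nw}\,\Xi'(w)}{\ell-\Xi(w)}\,dw.
$$

The derivative $\Xi'$ is bounded on the contour, so

$$
|I_d(\ell)|\le \frac{C_d\,e^{-Nd}}{\operatorname{dist}(\ell,\mathcal C_d)}.
$$

By Cauchy's theorem, $I_d=I_{d'}$ on $\Omega_{d'}$ whenever $d<d'$. Setting $Q_N=I_d$ on $\Omega_d$ therefore defines one analytic function on $\Sigma_\kappa$. It is real on the real axis, by symmetry under conjugation.

Taking $d=b$ gives

$$
|Q_N(\ell)|\le Ce^{-Nb},\qquad \ell\in\Omega_{b'}. \tag{A.1}
$$

Every other point of $\Sigma_\kappa$ has the form $\Xi(w)$ with $0<\operatorname{Re}w\le b'$. Moving the contour to $\operatorname{Re}w=b''$ crosses one simple pole, so at these points

$$
Q_N(\Xi(w))=e^{w^2-Nw}+I_{b''}(\Xi(w))=e^{w^2-Nw}+O(e^{-Nb}), \tag{A.2}
$$

uniformly. Together, (A.1) and (A.2) show that $|Q_N|\le C$ on $\Sigma_\kappa$. Define

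$$
T_N(\ell)=e^{-\ell^2}Q_N(\ell).
$$

*Step 2: realizing $T_N$ as a signed scale mixture.* Let $\widetilde T_N(\xi)=\int_{\mathbb R}T_N(\ell)e^{-\xi\ell}\,d\ell$, an entire function. Shifting the line of integration toward either edge of $\Sigma_\kappa$ gives

$$
|\widetilde T_N(\xi)|\le Ce^{-(1+\kappa)\pi|\operatorname{Im}\xi|/2},\qquad |\operatorname{Re}\xi|\le1.
$$

Put $a=\eta/4$ and

$$
m_N(y)=\frac1{2\pi i}\int_{\operatorname{Re}\xi=0}\frac{\widetilde T_N(\xi)\,e^{\xi y}}{2^\xi\,\Gamma(\xi)\,\mathcal M(-2\xi)}\,d\xi.
$$

This function is real. By Assumption 2 and $\kappa>k$, the integrand is analytic and decays exponentially on $|\operatorname{Re}\xi|\le a$, uniformly in $N$. Moving the contour to $\operatorname{Re}\xi=\pm a$ gives

$$
|m_N(y)|\le Ce^{-a|y|}. \tag{A.3}
$$

Also $\int m_N=0$, because $1/\Gamma$ vanishes at zero.

Let $\Delta_N$ be the signed mixture of the laws of $e^{y/2}W$ with weight $m_N(y)\,dy$. Write $T_W$ for the transform of the law of $W$. Then $T_{\Delta_N}=T_W*m_N$, and

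$$
\int_{\mathbb R} T_W(\ell)e^{-\xi\ell}\,d\ell=2^\xi\,\Gamma(\xi)\,\mathcal M(-2\xi),\qquad \operatorname{Re}\xi=a/2.
$$

Uniqueness of the Laplace transform gives $T_{\Delta_N}=T_N$ on the real axis. By analytic continuation,

$$
F_{\Delta_N}(v)=(2\pi v)^{-1/2}e^{-(\log v)^2}Q_N(\log v),\qquad \operatorname{Re}v>0. \tag{A.4}
$$

Let $G_0$ be the law of $e^{Y/2}W$, where $Y$ is independent of $W$ and has density $\frac a2e^{-a|y+y_0|}$. Choose $y_0$ so large that $G_0([-1,1])>\varepsilon_0$. Set

$$
G_n=G_0+\frac{\Delta_N}{\log n},
$$

where $N$ is chosen below. By (A.3), the ratio of the two mixing densities tends to one, uniformly in $y$ and $N$. Hence $G_n\in\mathcal G_W$ for large $n$.

*Step 3: the samples cannot be distinguished.* The set $H$ is a positive distance from $\mathcal C_{b'}$. For some $\delta\in(0,1)$, therefore, $H+\log(1-\delta)\subset\Omega_{b'}$. By (A.1) and (A.4),

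$$
\int_{\mathbb R}(1+|y|)\,|F_{\Delta_N}(1-\delta+iy)|\,dy\le Ce^{-Nb}. \tag{A.5}
$$

Since $\Delta_N$ is symmetric,

$$
F_{\Delta_N}(v)=\frac1\pi\int_0^\infty\widehat{\Delta}_N(\omega)e^{-v\omega^2/2}\,d\omega.
$$

This is a Laplace transform in the variable $\omega^2/2$. Invert it on the line $\operatorname{Re}v=1-\delta$ and put $g_N=\varphi*\Delta_N$. The result is

$$
\widehat g_N(\omega)=\frac{|\omega|}2e^{-\delta\omega^2/2}\int_{\mathbb R}F_{\Delta_N}(1-\delta+iy)\,e^{iy\omega^2/2}\,dy.
$$

By (A.5), $\widehat g_N$ is Lipschitz and, for $\omega\ne0$,

$$
|\widehat g_N(\omega)|+|\widehat g_N'(\omega)|\le Ce^{-Nb}(1+\omega^2)e^{-\delta\omega^2/2}.
$$

Fourier inversion and Plancherel's theorem yield

$$
\|g_N\|_\infty\le Ce^{-Nb},\qquad \int(1+t^2)g_N(t)^2\,dt\le Ce^{-2Nb}. \tag{A.6}
$$

The density of $e^{Y/2}$ has order $\tau^{-1-2a}$ at infinity. Restricting $|W|$ to a compact subset of $(0,\infty)$ with positive probability shows that $G_0$ has density at least $C^{-1}|z|^{-1-2a}$ for $|z|\ge1$. As $2a\le1$, the density $f_0=\varphi*G_0$ satisfies $f_0(t)\ge C^{-1}(1+t^2)^{-1}$.

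Put $N_0=(\log n)/(2b)$. For every $N\ge N_0$, the $\chi^2$ divergence for one observation is

$$
\frac1{(\log n)^2}\int\frac{g_N^2}{f_0}\le\frac C{n(\log n)^2}.
$$

The divergence between the $n$-fold products is at most $(1+C/(n\log^2n))^n-1$, which tends to zero. So does the total variation distance.

*Step 4: predictive power differs.* The inverse $w(v)=\psi_\kappa^{-1}(v)$ is analytic near $[\alpha,1]$, with $w(\alpha)=\pi\lambda_\kappa$ and $w(1)=\pi/2$. Let

$$
A(v)=(2\pi v)^{-1/2}e^{w(v)^2-(\log v)^2}.
$$

On a small fixed neighborhood of $[\alpha,1]$,

$$
F_{\Delta_N}(v)=A(v)e^{-Nw(v)}+O(e^{-Nb}).
$$

If $\log v\notin\Omega_{b'}$, this follows from (A.2). Otherwise $\operatorname{Re}w(v)>b'$, and both $F_{\Delta_N}(v)$ and $A(v)e^{-Nw(v)}$ are $O(e^{-Nb})$. Lemma B.1 now gives

$$
\int h_1\,d\Delta_N=e^{-N\pi\lambda_\kappa}\,\Lambda_1\!\left[Ae^{-N(w-w(\alpha))}\right]+O(e^{-Nb}).
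$$

Fix $\delta'>0$. By Lemma B.4, we can choose $N\in[N_0,(1+\delta')N_0]$ so that the factor $\Lambda_1[\cdots]$ has modulus at least $n^{-o(1)}$. Since $b>\pi\lambda_\kappa$, the first term then dominates. By (A.6), $\int h_0\,d\Delta_N=g_N(x)=O(e^{-Nb})$. Using $\int h_0\,dG_n\le1$, we obtain

$$
|r(G_n)-r(G_0)|
=\frac{\left|\int h_1\,d\Delta_N-r(G_0)\int h_0\,d\Delta_N\right|}{(\log n)\int h_0\,dG_n}
\ge n^{-(1+\delta')\pi\lambda_\kappa/(2b)-o(1)}.
$$

Choosing $\kappa$ close to $k$, $b$ close to $\pi/2$, and $\delta'$ small proves the theorem. ∎

### Proof of Theorem 2

Call $\kappa$ *admissible* if $\kappa<k$ or $\kappa=0$. For admissible $\kappa$, Lemma B.2 gives $|T_G|\le C$ on $\Sigma_\kappa$, uniformly over $G\in\mathcal G_W$.

*Step 1: bias and size of the kernel.* Fix $0<\lambda<\lambda_\kappa$. Choose $\delta>0$ and a compact neighborhood $U$ of $[\alpha,1]$ so that

$$
\pi\lambda\le\operatorname{Re}w_v<\pi/2\qquad\text{for }v\in U.
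$$

These choices do not involve $W$. Suppose that $\kappa$ is admissible. By Lemma B.3, the function

$$
\Theta(\zeta)=T_G\bigl(\log(1+\delta)+\log\psi_\kappa(\zeta)\bigr)
$$

is analytic and bounded by $C$ on $0<\operatorname{Re}\zeta<\pi/2$, and is continuous up to the right edge. On that edge $\operatorname{Re}v_\zeta=1+\delta$, so

$$
\Theta(\zeta)=\mathbb E\left[\sqrt{2\pi v_\zeta}\,\varphi_{v_\zeta-1}(\hat z)\right].
$$

Here and below, $\hat z$ without a subscript is an unselected statistic. The variable in brackets has modulus at most $\sqrt{1+1/\delta}$.

For $w=w_v$ and $0<d<\operatorname{Re}w$, Cauchy's formula gives

$$
\Theta(w)=\frac1{2\pi i}\left(\int_{\operatorname{Re}\zeta=\pi/2}-\int_{\operatorname{Re}\zeta=d}\right)\Theta(\zeta)\frac{e^{N(\zeta-w)+(\zeta-w)^2}}{\zeta-w}\,d\zeta.
$$

The left side is $\sqrt{2\pi v}\,F_G(v)$. By (2), the first integral contributes $\sqrt{2\pi v}\,\mathbb EK(\hat z;v)$. Letting $d\downarrow0$ bounds the second by $Ce^{-N\operatorname{Re}w}\le Cn^{-\lambda}$. Directly from (2),

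$$
|K(t;v)|\le Ce^{N(\pi/2-\operatorname{Re}w)}\le Cn^{1/2-\lambda}.
$$

Applying Lemmas B.1 and B.5 gives, for $j=0,1$,

$$
\|K_j^*\|_\infty\le n^{1/2-\lambda+o(1)},\qquad
\left|\mathbb EK_j^*(\hat z)-\int h_j\,dG\right|\le Cn^{-\lambda}. \tag{A.7}
$$

*Step 2: selection and sampling error.* Since $K_j^*$ vanishes on $[-\bar t,\bar t]$, its mean among published findings is $\varrho\,\mathbb EK_j^*(\hat z)$, where $\varrho=s_\infty/\mathbb Es(\hat z)$. For every $z$ we have $\Pr(|\hat z|>\bar t\mid z)\ge2\Phi(-\bar t)$. Hence

$$
\varepsilon_0\le\varrho\le\frac1{2\Phi(-\bar t)}.
$$

The squared article sizes sum to at most $Ln$. Hoeffding's inequality, applied to the article totals, gives

$$
\Pr\left(\left|\frac1n\sum_iK_j^*(|\hat z_i|)-\varrho\,\mathbb EK_j^*(\hat z)\right|>\frac{\|K_j^*\|_\infty\log n}{\sqrt n}\right)\le2e^{-(\log n)^2/(2L)}.
$$

Moreover, $\varrho\int h_0\,dG\ge\varepsilon_0^2\,\varphi(x+1)>0$. Take $\lambda>\lambda_\kappa-\epsilon/2$. Together with (A.7), these bounds show that the ratio (3) satisfies

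$$
\Pr\left(|\hat r_\kappa-r(G)|>n^{-\lambda_\kappa+\epsilon/2}\right)\le1/n \tag{A.8}
$$

for all large $n$, uniformly over $G\in\mathcal G_W$ and samples satisfying Assumption 1.

*Step 3: choosing the index.* Pick $0=\kappa_0<\dots<\kappa_m$ so that consecutive terms of $\lambda_{\kappa_0},\dots,\lambda_{\kappa_m},1/2$ differ by at most $\epsilon/2$. Let $B_i$ be the set of points of $[0,1]$ within $n^{-\lambda_{\kappa_i}+\epsilon/2}$ of $\hat r_{\kappa_i}$. Find the largest $i$ for which $B_0\cap\dots\cap B_i$ is nonempty, and let $\hat r$ be the midpoint of that intersection.

Let $\kappa_{i^*}$ be the largest admissible grid point, so that $\lambda_{\kappa_{i^*}}\ge\lambda_k-\epsilon/2$. By (A.8), with probability at least $1-(m+1)/n$, all of $B_0,\dots,B_{i^*}$ contain $r(G)$. On this event $\hat r\in B_{i^*}$, so $|\hat r-r(G)|\le2n^{-\lambda_k+\epsilon}$. Off this event the error is at most one. ∎

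## Appendix B. Supporting Results and Proofs

**Lemma B.1.** *Let $U_\delta=\{v\in\mathbb C:\operatorname{dist}(v,[\alpha,1])\le\delta\}$. For $j=0,1$ there is a linear functional $\Lambda_j$, defined on functions analytic near $[\alpha,1]$, such that $\Lambda_j[v\mapsto\varphi_v(z)]=h_j(z)$ for all real $z$. If $0<\delta\le\alpha/2$ and $F$ is analytic near $U_\delta$, then*

$$
|\Lambda_jF|\le Ce^{C/\delta}\sup_{U_\delta}|F|, \tag{B.1}
$$

*where $C$ does not depend on $\delta$. In particular, $\int h_j\,d\Delta=\Lambda_jF_\Delta$ for every finite signed measure $\Delta$.*

*Proof.* We have $\varphi(x-z)=\varphi(x)e^{xz}e^{-z^2/2}$. From $\Phi(t)=\frac12+t\int_0^1\varphi(yt)\,dy$ we also have

$$
\varphi(x-z)\Phi(\gamma z-c)=\frac{\varphi(x-z)}2+\varphi(x)\int_0^1\varphi(yc)\,(\gamma z-c)e^{(x+y^2\gamma c)z}\,e^{-(1+y^2\gamma^2)z^2/2}\,dy.
$$

Expand $e^{xz}$ and $(\gamma z-c)e^{(x+y^2\gamma c)z}$ in powers of $z$, and keep the even powers. This gives

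$$
h_j(z)=\sum_{m\ge0}\int z^{2m}e^{-uz^2/2}\,\mu_{j,m}(du),
$$

where the $\mu_{j,m}$ are signed measures on $[1,1/\alpha]$ with total variation at most $C^{m+1}/(2m)!$.

Given $F$, put $P(u)=\sqrt{2\pi/u}\,F(1/u)$ and define

$$
\Lambda_jF=\sum_{m\ge0}(-2)^m\int P^{(m)}(u)\,\mu_{j,m}(du).
$$

If $F(v)=\varphi_v(z)$, then $P(u)=e^{-uz^2/2}$, so $\Lambda_jF=h_j(z)$.

Inversion maps a disc of radius $\delta/2$ about any $u\in[1,1/\alpha]$ into $U_\delta$. Cauchy's estimate therefore gives $|P^{(m)}(u)|\le C\,m!\,(2/\delta)^m\sup_{U_\delta}|F|$. Summing over $m$ and using $m!/(2m)!\le1/m!$ proves (B.1). The same estimate allows $\Lambda_j$ to be interchanged with any integral that is dominated uniformly on $U_\delta$, which proves the last claim. ∎

**Lemma B.2.** *For every distribution $G$, $|T_G|\le1$ on $\Sigma_0$. If $W$ satisfies Assumption 2 and $0\le\kappa<k$, then $T_G$ extends analytically to $\Sigma_\kappa$, with a bound that is uniform over $G\in\mathcal G_W$.*

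*Proof.* The first claim holds because $\operatorname{Re}e^{-\ell}>0$ on $\Sigma_0$. For the second, let $a=\eta/4$. Mellin inversion of $e^{-y}$ and of $e^{-y}-1$ gives, for real $\ell$,

$$
\frac1{2\pi i}\int_{\operatorname{Re}\xi=d}2^\xi\,\Gamma(\xi)\,\mathcal M(-2\xi)\,e^{\xi\ell}\,d\xi=
\begin{cases}T_W(\ell),&d=a,\\ T_W(\ell)-1,&d=-a.\end{cases}
$$

On both lines,

$$
|\Gamma(\xi)\mathcal M(-2\xi)|=\exp\left\{-(1+k)\tfrac\pi2|\operatorname{Im}\xi|+o(|\operatorname{Im}\xi|)\right\}.
$$

Both integrals therefore extend analytically to $\Sigma_\kappa$. The first bounds $T_W$ where $\operatorname{Re}\ell\le0$, and the second where $\operatorname{Re}\ell\ge0$. Finally, $T_G(\ell)=\mathbb E\,T_W(\ell-2\log\tau)$, where the integrand is read as one when $\tau=0$. Real translations preserve $\Sigma_\kappa$, so $T_G$ inherits the bound. ∎

**Lemma B.3.** *Let $\kappa\ge0$ and $H=\{\log v:\operatorname{Re}v\ge1\}$. The branch $\Xi=\log\psi_\kappa$ that is real on $(0,\pi/2)$ maps $\{0<\operatorname{Re}w<\pi/2\}$ conformally onto $\Sigma_\kappa\setminus H$, and takes the right edge onto $\partial H$. If $\kappa>0$, then uniformly as $\operatorname{Im}w\to+\infty$,*

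$$
\Xi(w)=-i\kappa w+i(1+\kappa)\frac\pi2+c_\kappa+o(1),\qquad \Xi'(w)\to-i\kappa,
$$

*with $c_\kappa$ real. The conjugate relations hold as $\operatorname{Im}w\to-\infty$. The inverse of $\psi_\kappa$ extends analytically to a neighborhood of $(0,1]$.*

*Proof.* The last claim holds because $\psi_\kappa$ is analytic with positive derivative on $(0,\pi)$. The case $\kappa=0$ is immediate from $\psi_0(w)=2w/\pi$.

Let $\kappa>0$, put $Z=\int_0^{\pi/2}\sin^\kappa t\,dt$, and consider the upper half of the strip. There $\sin w$ lies in the first quadrant, and

$$
Z\psi_\kappa(w)=(\sin w)^{\kappa+1}\int_0^1\frac{y^\kappa\,dy}{\sqrt{1-y^2\sin^2w}}.
$$

The integrand has argument in $(0,\pi/2)$. Hence $\psi_\kappa$ has no zeros there, and $\Xi$ has bounded imaginary part.

As $w\to0$, $\operatorname{Re}\Xi(w)\to-\infty$. As $\operatorname{Im}w\to\infty$, integrating $\sin^\kappa w=(i/2)^\kappa e^{-i\kappa w}(1+o(1))$ gives

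$$
Z\psi_\kappa(w)=\frac i\kappa\left(\frac i2\right)^\kappa e^{-i\kappa w}(1+o(1)).
$$

On the two vertical edges,

$$
Z\psi_\kappa(iy)=e^{i(1+\kappa)\pi/2}\int_0^y\sinh^\kappa t\,dt,\qquad
\psi_\kappa\left(\frac\pi2+iy\right)=1+\frac iZ\int_0^y\cosh^\kappa t\,dt.
$$

The left edge fixes the branch in the stated asymptotics. The left edge, the bottom and the right edge are mapped one-to-one onto the line $\operatorname{Im}\ell=(1+\kappa)\pi/2$, the half-line $(-\infty,0]$, and the upper half of $\partial H$, respectively. These three arcs bound the upper half of $\Sigma_\kappa\setminus H$.

Compose $\Xi$ with $\tanh(\cdot/R)$, where $R$ is so large that this map is injective on a horizontal strip containing the range of $\Xi$. The composition is continuous on the closed half-strip, including the points $0$ and $\infty$, and is one-to-one on its boundary. By the argument principle, it maps the half-strip conformally onto the interior of the image curve. Reflection in the real axis completes the proof. ∎

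The next lemma shows that the oscillating terms in the lower bound cannot cancel over a whole range of $N$.

**Lemma B.4.** *Let $A$ and $\phi$ be analytic near $[\alpha,1]$. Suppose that $A$ has no zeros, and that $\phi$ is real on $[\alpha,1]$ with $\phi(\alpha)=0$ and $\phi'>0$. Put $J(N)=\Lambda_1[Ae^{-N\phi}]$. For each $\delta'>0$,*

$$
\max_{N_0\le N\le(1+\delta')N_0}|J(N)|\ge e^{-o(N_0)}\qquad\text{as }N_0\to\infty.
$$

*Proof. Step 1: the Fourier transform of $h_1$.* Completing the square gives

$$
\varphi(x-z)\Phi(\gamma z-c)=\int_c^\infty\varphi_{1+\gamma^2}(y-\gamma x)\,\varphi_\alpha\bigl(z-\alpha(x+\gamma y)\bigr)\,dy.
$$

Take cosine transforms in $z$ and integrate by parts twice in $y$. With Lemma B.1, this yields

$$
\Lambda_1[e^{-\omega^2v/2}]=\widehat h_1(\omega)
=e^{-\alpha\omega^2/2}\left(-C_0\frac{\sin(\alpha(x+\gamma c)\omega)}{\omega}+O(\omega^{-2})\right), \tag{B.2}
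$$

where $C_0>0$.

*Step 2: $J$ does not decay exponentially.* Let $d=\phi(1)$, and suppose that $|J(N)|\le Ce^{-\epsilon N}$ for all $N\ge0$, with $0<\epsilon<d$. By (B.1), the function

$$
\mathcal B(\zeta)=\Lambda_1\left[\frac A{\zeta-\phi}\right]
$$

is analytic off $[0,d]$. For $\operatorname{Re}\zeta<0$ it equals $-\int_0^\infty e^{N\zeta}J(N)\,dN$, and this integral is analytic for $\operatorname{Re}\zeta<\epsilon$. Hence $\mathcal B$ extends analytically to the complement of $[\epsilon,d]$.

Let $v(\zeta)$ be the inverse of $\phi$ near $[0,d]$. Cauchy's formula, on a contour close to $[0,d]$, gives

$$
\Lambda_1[e^{-\omega^2v/2}]=\frac1{2\pi i}\oint\frac{e^{-\omega^2v(\zeta)/2}}{A(v(\zeta))}\,\mathcal B(\zeta)\,d\zeta.
$$

Shrink the contour around $[\epsilon,d]$ until $\operatorname{Re}v(\zeta)\ge\alpha'>\alpha$ on it. The right side is then $O(e^{-\alpha'\omega^2/2})$, which contradicts (B.2).

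*Step 3: from one value of $N$ to every window.* Apply (B.1) with $\delta=\delta_0/\sqrt{1+|N|}$, where $\delta_0$ is small and fixed. For $\operatorname{Re}N\ge0$ we have $|e^{-N\phi}|\le e^{C\delta|N|}$ on $U_\delta$. Hence $|J(N)|\le C_1e^{C_1\sqrt{|N|}}$ for some $C_1\ge1$. On the right half-plane, the analytic function

$$
\widetilde J(N)=C_1^{-1}e^{-2C_1\sqrt N}J(N)
$$

therefore satisfies $|\widetilde J|\le\min(1,|J|)$. Given $\epsilon>0$, Step 2 provides $R>0$ with $|\widetilde J(R)|\ge e^{-\epsilon R}$.

Let $\varpi$ be the harmonic measure of the slit in $\{\operatorname{Re}N>0\}\setminus[1,1+\delta']$. It is positive and vanishes on the imaginary axis. By Hopf's lemma, $\varpi(y)\ge c_1y$ for $0<y\le1/2$, where $c_1>0$ depends only on $\delta'$.

The two-constants theorem (Ransford, 1995, Section 4.3) states that an analytic function bounded by one on a domain, and by $m$ on part of its boundary, is bounded by $m$ raised to the harmonic measure of that part. Let $m\le 1$ be the maximum of $|\widetilde J|$ on $[N_0,(1+\delta')N_0]$. For $N_0\ge2R$, rescaling gives

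$$
e^{-\epsilon R}\le|\widetilde J(R)|\le m^{\varpi(R/N_0)}\le m^{c_1R/N_0}.
$$

Thus $m\ge e^{-\epsilon N_0/c_1}$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

The final lemma uses polynomial extrapolation of the kind studied by Demanet and Townsend (2016).

**Lemma B.5.** *For all large $n$ and every bounded even function $K$, there is an even function $K^*$ that vanishes on $[-\bar t,\bar t]$ and satisfies*

$$
\|K^*\|_\infty\le n^{o(1)}\|K\|_\infty,\qquad
|\mathbb EK^*(\hat z)-\mathbb EK(\hat z)|\le n^{-1}\|K\|_\infty,
$$

*uniformly over $K$ and symmetric $G$.*

*Proof.* Let $m=\lceil\log n/\sqrt{\log\log n}\,\rceil$. Let $P_0,\dots,P_m$ be the orthonormal Legendre polynomials on $I=(\bar t,\bar t+1]$. They are bounded by $C^m$ on $[0,\bar t+1]$. For $t\ge0$, put

$$
K^*(t)=K(t)\mathbf 1\{t>\bar t\}+\mathbf 1\{t\in I\}\sum_{i=0}^mP_i(t)\int_0^{\bar t}K(y)P_i(y)\,dy,
$$

and extend evenly. After enlarging $C$, we have $\|K^*\|_\infty\le C^m\|K\|_\infty$, and $C^m=n^{o(1)}$. On the positive half-line, $K^*-K$ is supported in $[0,\bar t+1]$ and is orthogonal to all polynomials of degree at most $m$.

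The density $f=\varphi*G$ is even and entire, with $|f(\zeta)|\le e^{|\zeta|^2/2}$. By Cauchy's estimate on the circle of radius $\sqrt m$, its Taylor polynomial of degree $m$ has error at most $(C/\sqrt m)^m$ on $[0,\bar t+1]$. Enlarging $C$ again,

$$
\left|\int(K^*-K)f\right|\le\left(\frac C{\sqrt m}\right)^m\|K\|_\infty.
$$

Since $(m\log m)/\log n\to\infty$, this is at most $n^{-1}\|K\|_\infty$ for large $n$. ∎
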